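# The Spectral Norm Product Alone Controls Generalization and Learning of Holomorphic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-valued neural networks (CVNNs) are known to satisfy generalization bounds that scale with their spectral complexity. This quantity is the product $P$ of the layers' spectral norms and Lipschitz constants, multiplied by a factor that grows with depth and width. This paper proves that, for holomorphic activations, the second factor is unnecessary. Measure the Lipschitz constants on the discs given by the usual layerwise norm estimate. Then every such network, of any depth, width and input dimension, has norm at most $P$ in one fixed reproducing kernel Hilbert space, whose kernel is the dilogarithm. Hence the worst-case Rademacher complexity lies between $P/\sqrt n$ and $(\pi/\sqrt6)P/\sqrt n$, a size-independent bound holds for sequential data, and the class is agnostically learnable in time polynomial in $P$, $1/\epsilon$ and the dimension.

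We also treat networks with large weights that are bounded on a ball of twice the data radius. At fixed accuracy, their sample and time complexity is polynomial in the depth and in the interlayer Jacobian norms at a single point. Under the same conditions, the split tanh activation can require exponentially many samples.

## 1 Introduction

Complex-valued neural networks are used when data carry both amplitude and phase. Chen, He, Lei and Tao (2021) bounded their generalization error by adapting the covering argument of Bartlett et al. (2017). For weight matrices $A_i$ and $\rho_i$-Lipschitz activations, their bounds scale with

$$
R_{\mathcal A}=P_{\mathcal A}\Big(\sum_{i=1}^L\frac{\|A_i^\top\|_{2,1}^{2/3}}{\|A_i\|_\sigma^{2/3}}\Big)^{3/2},
\qquad
P_{\mathcal A}=\prod_{i=1}^L\rho_i\|A_i\|_\sigma .
$$

Their experiments, however, track only the spectral norm product. The difference is substantial: for $L$ unitary layers of width $W$, one has $R_{\mathcal A}=WL^{3/2}P_{\mathcal A}$.

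Their work raises three questions. Does $P_{\mathcal A}$ itself control generalization? Does complex structure give any guarantee that general real networks lack? Can the PAC learnability discussed in their appendix be achieved efficiently?

We answer all three positively for holomorphic, or fully complex, activations.

1. A holomorphic network has norm at most $P_{\mathcal A}$ for the kernel $\sum_{k\ge1}\langle z,w\rangle^k/k^2$. No constant is lost from one layer to the next.
2. Consequently, $P_{\mathcal A}$ replaces $R_{\mathcal A}$ for both i.i.d. and sequential data. A polynomial-time algorithm competes with all architectures and all holomorphic activations at once.
3. For networks bounded on a larger ball, even the product can be removed. Interlayer Jacobians at the origin suffice, and we determine the exact power with which they enter.
4. Under the conditions of item 3, the complex tanh and the split tanh are separated exponentially.

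Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the main theorems and sketches their proofs. Section 5 gives lower bounds, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Motivation and Related Works

Fully complex networks were studied by Kim and Adalı (2003), and they are now also used for problems with holomorphic solutions (Calafà et al., 2024). They are not universal approximators (Voigtlaender, 2023). Our results quantify what is gained in exchange. For the non-holomorphic modReLU, Altunören (2026) gives capacity bounds in terms of the number of parameters.

On the statistical side, size-independent bounds for general Lipschitz activations need Frobenius norms (Golowich et al., 2018; Magen and Shamir, 2023). The recent sample complexity bound of Shamir (2026) scales as $(P/\epsilon)^4$ times a sum of products of adjacent stable ranks, which is of order $LW^2$ for orthogonal layers. The closest statistical result is by Vardi, Shamir and Srebro (2022). They show that spectral norms alone are insufficient for ReLU, and therefore for $\mathbb C$ReLU. They also show that spectral norms suffice for one hidden layer with a power series activation, and for deep networks with activation $t^k$. Our Theorem 1 allows every depth and every holomorphic activation. By restriction, it also applies to real networks whose activations extend holomorphically to the relevant discs. Wei and Ma (2019) use interlayer Jacobians, but they need them at the training points, together with $(2,1)$ and $(1,1)$ norms.

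On the computational side, learning by embedding into a kernel space follows Shalev-Shwartz, Shamir and Sridharan (2011). The closest work is by Zhang, Lee and Jordan (2016), who embed $\ell_1$-bounded deep networks using a depth-dependent kernel. Their norm estimate loses a factor of two per layer even for the identity activation. Bietti and Mairal (2019) also obtain recursive kernel norm estimates, for a depth-dependent kernel. Approaches based on polynomial approximation of each activation have running times that deteriorate rapidly with depth (Goel et al., 2017; Chandrasekaran et al., 2025).

Our main tool is the multiplier norm of the Drury–Arveson space (Drury, 1978; Arveson, 1998). Lemma 1 below is standard, and Lemma 2 is a form of von Neumann's inequality; see Agler and McCarthy (2002). The new step is to show that this norm passes through a network, and through its derivative, with exactly the constants of the elementary Lipschitz estimate.

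## 3 Preliminaries

### 3.1 The Model Construction

Inputs lie in the closed unit ball of $\mathbb C^d$. Any other radius can be absorbed into $A_1$. A network computes

$$
h_0(z)=z,\qquad g_i=A_ih_{i-1},\qquad h_i=\big(\sigma_{ij}(g_{ij})\big)_j,\qquad F=h_L\in\mathbb C^{d_Y}.
$$

Each neuron may have its own activation $\sigma_{ij}$, with $\sigma_{ij}(0)=0$.

This convention covers thresholds. If a neuron has net input $c$ at $z=0$, replace its activation by $t\mapsto\sigma(c+t)-\sigma(c)$. The resulting network has the same matrices and computes $F(z)-F(0)$.

### 3.2 Holomorphic Activation Functions

An entire function that is globally Lipschitz is affine, so we must specify where Lipschitz constants are measured. Put

$$
P_0=1,\qquad P_i=\rho_i\|A_i\|_\sigma P_{i-1},\qquad r_{ij}=\|\text{row }j\text{ of }A_i\|_2\,P_{i-1}.
$$

**Definition 1.** The class $\mathcal F(P)$ consists of all networks, of any depth and width, such that $P_L\le P$ and each $\sigma_{ij}$ is $\rho_i$-Lipschitz on the disc $|t|\le r_{ij}$ and holomorphic in its interior.

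These are the discs given by the elementary estimate: $\|h_i(z)\|_2\le P_i\|z\|_2$, and so $|g_{ij}(z)|\le r_{ij}\|z\|_2$. Neurons with $r_{ij}=0$ vanish identically and may be deleted.

On a disc of radius $r$, one may take $\rho=\sec^2r$ for $\tanh$ when $r<\pi/2$, $\rho=\cosh r$ for $\sin$, and $\rho=kr^{k-1}$ for $t^k$. The activations may also be learned. These constants can be much larger than their counterparts on the real line, and Theorem 4 addresses that regime.

### 3.3 Basic Notations and Definitions

We write $\langle z,w\rangle=\sum_jz_j\bar w_j$. The symbol $\|\cdot\|_2$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_\sigma$ denotes the spectral norm. The sample is $(z_t,y_t)_{t\le n}$, and $\|Z\|_2^2=\sum_t\|z_t\|_2^2\le n$. The empirical Rademacher complexity of a real-valued class is

$$
\hat{\mathfrak R}_S=\mathbb E_\varepsilon\sup_f\frac1n\sum_t\varepsilon_tf(z_t).
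$$

For the generalization bounds we use the loss $l_t(F)=\min\{M,\|F(z_t)-y_t\|_2\}$.

For a power series $f$, let $f_k$ be its homogeneous part of degree $k$. Let $\|f_k\|_2$ be the Frobenius norm of the symmetric tensor representing $f_k$. The reproducing kernel Hilbert space of a kernel $\sum_kc_k\langle z,w\rangle^k$ has squared norm $\sum_k\|f_k\|_2^2/c_k$.

Let $H$ be the space of the dilogarithm kernel:

$$
K(z,w)=\mathrm{Li}_2(\langle z,w\rangle)=\sum_{k\ge1}\frac{\langle z,w\rangle^k}{k^2},
\qquad
\|f\|_H^2=\sum_{k\ge1}k^2\|f_k\|_2^2 .
$$

With $\kappa=\pi/\sqrt6<1.283$, we have $K(z,z)\le\kappa^2\|z\|_2^2$ on the closed unit ball. Finally, $\mathcal H(P)$ is the set of maps $F$ such that $\|\langle F,u\rangle\|_H\le P$ for every unit vector $u\in\mathbb C^{d_Y}$.

## 4 Main Theorems and Proof Sketch

### 4.1 Generalization Bounds and Learnability

**Theorem 1 (kernel representation).** $\mathcal F(P)\subseteq\mathcal H(P)$. In particular, for scalar outputs,

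$$
\hat{\mathfrak R}_S(\operatorname{Re}\mathcal F(P))\le\hat{\mathfrak R}_S(\operatorname{Re}\mathcal H(P))\le\frac{\pi}{\sqrt6}\cdot\frac{P\|Z\|_2}{n}. \tag{1}
$$

The next three results are stated for $\mathcal H(P)$. By Theorem 1, they hold simultaneously for all networks in $\mathcal F(P)$.

**Theorem 2 (i.i.d. data).** For an i.i.d. sample, with probability at least $1-\delta$, every $F\in\mathcal H(P)$ satisfies

$$
\mathbb E\,l_1(F)-\frac1n\sum_{t=1}^nl_t(F)\le\frac{5\sqrt{d_Y}\,P\|Z\|_2}{n}+3M\sqrt{\frac{\ln(2/\delta)}{2n}} .
$$

Only the output dimension remains. The hidden widths, the depth, the $(2,1)$ norms and the factor $\ln n$ are absent.

**Theorem 3 (sequential data).** Let $(z_t,y_t)$ be adapted to any filtration, and let $\mathbb E_{t-1}$ denote conditional expectation given the past. With probability at least $1-\delta$, every $F\in\mathcal H(P)$ satisfies

$$
\frac1n\sum_{t=1}^n\big(\mathbb E_{t-1}l_t(F)-l_t(F)\big)\le C\,\frac{d_YP\ln(2n)+M\sqrt{\ln(2/\delta)}}{\sqrt n},
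$$

where $C$ is a universal constant.

**Corollary 1 (efficient learning).** Consider the loss $\|F(z)-y\|_2$.

(a) There is an online algorithm whose regret against $\mathcal H(P)$ is at most $\kappa P\sqrt{d_Yn}$ on every sequence of length $n$. It uses $O(n^2(d+d_Y))$ arithmetic operations and $O(n^2)$ evaluations of $\mathrm{Li}_2$.

(b) For i.i.d. data with $\mathbb E\|y\|_2<\infty$, the average $\bar F$ of its predictors satisfies, with probability at least $1-\delta$,

$$
\mathbb E\|\bar F(z)-y\|_2\le\inf_{F\in\mathcal H(P)}\mathbb E\|F(z)-y\|_2+\kappa P\sqrt{\frac{d_Y}{n}}\Big(1+2\sqrt{2\ln(1/\delta)}\Big).
$$

(c) Every scalar $F\in\mathcal H(P)$ is within $\epsilon$, uniformly on the unit ball, of a one-hidden-layer network with at most $\kappa^2P^2/\epsilon^2$ dilogarithm neurons.

The learner is improper: its output is a one-hidden-layer network that need not lie in $\mathcal F(P)$.

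We next allow weights for which $P_{\mathcal A}$ is exponentially large, or for which the discs in Definition 1 contain poles. Let $D_i=\operatorname{diag}(\sigma_{ij}'(0))_j$. The interlayer Jacobians at the origin are

$$
T_{j,i}=A_jD_{j-1}A_{j-1}\cdots D_{i+1}A_{i+1},\qquad0\le i<j\le L .
$$

Put

$$
J_0=\max\Big\{1,\ \max_j\|T_{j,0}\|_\sigma\Big\},\qquad
J_1=\max\Big\{1,\ \max_{1\le i<j}\|T_{j,i}\|_\sigma\Big\}.
$$

**Definition 2.** The class $\mathcal G(\Gamma)$ consists of all networks with the following properties.

- The output $F$ is holomorphic on the open ball of radius $2$, and $\|F\|_2\le1$ there.
- For some $\beta\ge1$, every activation is holomorphic and bounded by $\beta$ on the open unit disc.
- $8\beta LJ_0J_1\le\Gamma$.

**Theorem 4 (large weights).** For every integer $m\ge1$, each $F\in\mathcal G(\Gamma)$ is within $2^{-m}/\sqrt3$, uniformly on the unit ball, of an element of $\mathcal H(m\Gamma^m)$.

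Hence Theorems 2 and 3 and Corollary 1(b) hold for $\mathcal G(\Gamma)$, with $P=m\Gamma^m$ and an additional error of at most $2^{1-m}$. For fixed $d_Y$ and $\delta$, the class is agnostically learnable to accuracy $\epsilon\le1/2$ from $\Gamma^{O(\log(1/\epsilon))}$ samples, in time $d\,\Gamma^{O(\log(1/\epsilon))}$.

The numbers $J_0$ and $J_1$ are norms of products, and they can stay bounded while the product of the norms grows exponentially with $L$.

### 4.2 Proof Sketch

The proof has three steps. We first introduce a norm that dominates a Hilbert space norm. We then show that activations respect it. Finally, we propagate it through the network and its derivative.

Write $Q\succeq0$ when $Q(z,w)$ is a positive semidefinite kernel. On the open ball of radius $r$, let

$$
k_r(z,w)=\big(1-\langle z,w\rangle/r^2\big)^{-1}.
$$

For a vector-valued holomorphic map $h$, its multiplier norm $[h]_r$ is the least $c\ge0$ such that

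$$
\big(c^2-\langle h(z),h(w)\rangle\big)\,k_r(z,w)\succeq0 .
$$

It is infinite if no such $c$ exists. Taking $z=w$ shows that $\|h(z)\|_2\le[h]_r$.

**Step I.** A linear layer costs only its spectral norm.

**Lemma 1.** The quantity $[\cdot]_r$ satisfies the triangle inequality. Moreover:

(a) $[h_0]_r\le r$ for $h_0(z)=z$;

(b) $[Ah]_r\le\|A\|_\sigma[h]_r$;

(c) $\sum_kr^{2k}\|f_k\|_2^2\le[f]_r^2$ for scalar $f$.

**Step II.** Multiplying each coordinate by a bounded holomorphic function of a net input costs only the bound on that function. The number of coordinates does not enter.

**Lemma 2.** Let $g_j$ be scalar holomorphic functions with $g_j(0)=0$ and $[g_j]_r\le s_j$, where $s_j>0$. Let $\psi_j$ be holomorphic with $|\psi_j|\le\rho$ on $|t|<s_j$. Then, for every holomorphic $v=(v_j)_j$,

$$
\big[(\psi_j(g_j)\,v_j)_j\big]_r\le\rho\,[v]_r .
$$

**Step III.** A bound on $[F]_1$ is not enough, because $k_1(z,z)$ diverges at the boundary of the ball. We therefore also propagate the radial derivative $E=\sum_jz_j\,\partial/\partial z_j$.

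**Lemma 3.** Every network in $\mathcal F(P)$ satisfies $[h_i]_1\le P_i$ and $[Eh_i]_1\le P_i$ for all $i$.

Since $Ef_k=kf_k$, the second estimate supplies the weights $k^2$ that define $H$. This gives Theorem 1.

For Theorem 4, we apply Steps I and II to the nonlinear remainders on the small ball of radius $1/\Gamma$. This controls the norms of the Taylor coefficients. Boundedness on the large ball then shows that only the first few coefficients matter.

## 5 Tightness Results

In this section outputs are scalar. A set $\{z_t\}$ in the unit ball is *shattered with margin $\gamma$* if, for every choice of signs $y_t$, some $F$ in the class satisfies $y_t\operatorname{Re}F(z_t)\ge\gamma$ for all $t$. Shattering $N$ points gives the standard $\Omega(N)$ sample lower bound at accuracy proportional to $\gamma$.

### 5.1 Sharpness of the Bounds

**Theorem 5.**

(a) If $d\ge n$, then
$$
\frac P{\sqrt n}\le\sup_S\hat{\mathfrak R}_S(\operatorname{Re}\mathcal F(P))\le\frac{\kappa P}{\sqrt n}.
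$$

(b) If the unit ball of the space with kernel $\sum_kc_k\langle z,w\rangle^k$ contains $\mathcal F(1)$, then $c_k\ge k^{-2}$ for every $k\ge1$.

(c) Let $k\ge2$ be an integer and let $\Gamma\ge16$. Over all input dimensions, the largest size $N$ of a set shattered by $\mathcal G(\Gamma)$ with margin $2^{-k}$ satisfies
$$
\lfloor(\Gamma/8)^{2k}\rfloor\le N\le10k^24^k\,\Gamma^{2k}.
$$

Thus the dilogarithm is the smallest possible dot-product kernel in Theorem 1, and the power of $\Gamma$ obtained from Theorem 4 is exact.

One might hope to measure $\rho_i$ only on discs containing the net inputs that actually occur. The next result shows that no bound polynomial in $P/\epsilon$ survives this change.

**Proposition 1.** For all integers $k,b\ge2$, there is a family of networks with identity and squaring neurons that shatters $b^k$ points with margin $k^{-k}$. On the unit ball, every squaring neuron has net input in the closed unit disc. With Lipschitz constants measured on that disc, $\prod_i\rho_i\|A_i\|_\sigma\le3^k\sqrt b$.

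### 5.2 Fully Complex and Split Activations

Consider networks with the complex tanh and no thresholds. Suppose that $\prod_i\max\{1,\|A_i\|_\sigma\}\le\Lambda$, and that the output is holomorphic and bounded by $1$ on the ball of radius $2$. Since $|\tanh t|\le\tan1<2$ on the unit disc, these networks lie in $\mathcal G(16L\Lambda^2)$. By Theorem 5(c), they shatter only $O(L^4\Lambda^8)$ points with margin $1/4$.

The split activation $\tanh(\operatorname{Re}t)+i\tanh(\operatorname{Im}t)$ behaves very differently.

**Theorem 6.** For every $k\ge1$, there is a family of split-tanh networks without thresholds, of depth $L=4k^2+3$, that shatters $2^k$ points with margin $1/4$. These networks satisfy $\prod_i\max\{1,\|A_i\|_\sigma\}=O(L^3)$, and their outputs are bounded by $1$ on the whole input space.

The same bounds on depth, norms and outputs therefore give capacity $L^{O(1)}$ for the complex tanh and $2^{\Omega(\sqrt L)}$ for the split tanh.

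## 6 Conclusions

For holomorphic networks, the spectral norm product determines the worst-case Rademacher complexity up to the factor $\pi/\sqrt6$. It also controls sequential generalization and the cost of agnostic learning, at every depth and width. When the product is large, boundedness on a larger complex ball and the Jacobians at the origin still give polynomial complexity at fixed accuracy.

These are guarantees for a restricted function class. They do not cover $\mathbb C$ReLU or modReLU, and they do not assert that gradient descent on the network weights succeeds.

## Appendices

### A Proof of Theorem 1

We use three classical facts (Agler and McCarthy, 2002; Paulsen and Raghupathi, 2016).

- **Schur product theorem.** Pointwise products of positive semidefinite kernels are positive semidefinite.
- **Pick's theorem.** If $\psi$ is holomorphic with $|\psi|\le\rho$ on $|t|<s$, then $(\rho^2-\psi(a)\overline{\psi(b)})/(s^2-a\bar b)\succeq0$ on that disc.
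- **Membership criterion.** A function $f$ has norm at most $c$ in the space with kernel $k$ if and only if $c^2k(z,w)-f(z)\overline{f(w)}\succeq0$.

For a scalar function $f$, we abbreviate the kernel $f(z)\overline{f(w)}$ by $ff^*$.

**Proof of Lemma 1.** Expanding squared norms shows that $[h]_r$ is the operator norm of the linear map

$$
k_r(\cdot,w)\mapsto k_r(\cdot,w)\otimes\overline{h(w)}
$$

on the span of the kernel sections. This map is additive in $h$, which gives the triangle inequality.

For (a), the kernel $(r^2-\langle z,w\rangle)k_r(z,w)$ is the constant $r^2$.

For (b), put $c=[h]_r$, $s=\|A\|_\sigma$ and $V=(s^2I-A^*A)^{1/2}$. Then

$$
\big(s^2c^2-\langle Ah(z),Ah(w)\rangle\big)k_r
=s^2\big(c^2-\langle h(z),h(w)\rangle\big)k_r+\langle Vh(z),Vh(w)\rangle k_r\succeq0 .
$$

For (c), put $c=[f]_r$. Since $k_r-1\succeq0$,

$$
c^2k_r-ff^*=(c^2-ff^*)k_r+ff^*(k_r-1)\succeq0 .
$$

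The membership criterion gives the claim. ∎

**Proof of Lemma 2.** We have $|g_j|\le s_j$ and $g_j(0)=0$. By the maximum principle, $|g_j|<s_j$ on the open ball, so $a_j=\psi_j\circ g_j$ is well defined. With $c=[v]_r$,

$$
\begin{aligned}
\Big(\rho^2c^2-\sum_ja_ja_j^*\,v_jv_j^*\Big)k_r
&=\rho^2\Big(c^2-\sum_jv_jv_j^*\Big)k_r\\
&\quad+\sum_jv_jv_j^*\cdot\frac{\rho^2-a_ja_j^*}{s_j^2-g_jg_j^*}\cdot\big(s_j^2-g_jg_j^*\big)k_r .
\end{aligned}
$$

The first term on the right is positive semidefinite by the definition of $c$. Each summand is a product of three positive semidefinite kernels. The first has rank at most one, the second is covered by Pick's theorem, and the third is positive semidefinite because $[g_j]_r\le s_j$. The Schur product theorem completes the proof. ∎

**Proof of Lemma 3.** Since $Eh_0=h_0$, the case $i=0$ is Lemma 1(a).

Assume the claim for $i-1$. Apply Lemma 1(b) to $A_i$ and to each of its rows. This gives

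$$
[g_{ij}]_1\le r_{ij},\qquad[g_i]_1\le\|A_i\|_\sigma P_{i-1},\qquad[Eg_i]_1\le\|A_i\|_\sigma P_{i-1}.
$$

Both $\psi_{ij}(t)=\sigma_{ij}(t)/t$ and $\sigma_{ij}'(t)$ are holomorphic and bounded by $\rho_i$ on $|t|<r_{ij}$. Moreover,

$$
h_{ij}=\psi_{ij}(g_{ij})\,g_{ij},\qquad Eh_{ij}=\sigma_{ij}'(g_{ij})\,Eg_{ij}.
$$

Lemma 2, applied with $v=g_i$ and then with $v=Eg_i$, proves the claim for $i$. ∎

**Proof of Theorem 1.** Let $f=\langle F,u\rangle$ with $\|u\|_2=1$. Lemmas 3 and 1(b) give $[Ef]_1\le P$. By Lemma 1(c),

$$
\sum_kk^2\|f_k\|_2^2\le P^2 .
$$

Also $f(0)=0$. By Cauchy–Schwarz, $\sum_k\|f_k\|_2\le\kappa P$. The Taylor series therefore converges uniformly on the closed ball, and by continuity it equals $f$ there. Hence $F\in\mathcal H(P)$.

For scalar outputs, the reproducing property and Jensen's inequality give

$$
\hat{\mathfrak R}_S(\operatorname{Re}\mathcal H(P))
=\frac Pn\,\mathbb E\Big\|\sum_t\varepsilon_tK(\cdot,z_t)\Big\|_H
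\le\frac Pn\Big(\sum_tK(z_t,z_t)\Big)^{1/2}
\le\frac{\kappa P\|Z\|_2}{n}.\qquad∎
$$

### B Proof of Theorem 2

We use two standard results (Mohri et al., 2018). First, for a loss class with values in $[0,M]$, the uniform generalization gap is at most $2\hat{\mathfrak R}_S+3M\sqrt{\ln(2/\delta)/(2n)}$ with probability at least $1-\delta$. Second, composing with $1$-Lipschitz real functions, which may depend on the sample index, does not increase $\hat{\mathfrak R}_S$.

Let $G\in\mathbb C^{d_Y}$ have independent standard Gaussian real and imaginary parts. Then

$$
\|v\|_2=\sqrt{\pi/2}\;\mathbb E|\operatorname{Re}\langle v,G\rangle|,\qquad\mathbb E\|G\|_2\le\sqrt{2d_Y}.
$$

Remove the truncation at $M$ by contraction. Insert the first identity, and move $\mathbb E_G$ outside the supremum. Then use contraction again for the maps $s\mapsto|s-\operatorname{Re}\langle y_t,G\rangle|$. By (1), the loss class has Rademacher complexity at most

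$$
\sqrt{\pi/2}\;\mathbb E_G\,\hat{\mathfrak R}_S\{\operatorname{Re}\langle F,G\rangle:F\in\mathcal H(P)\}
\le\sqrt{\pi d_Y}\,\frac{\kappa P\|Z\|_2}{n}.
$$

Since $2\sqrt\pi\,\kappa<5$, the theorem follows. ∎

### C PAC Learnability of Holomorphic Neural Networks

**Proof of Corollary 1.** The set $\mathcal H(P)$ lies in the ball of radius $B=\sqrt{d_Y}P$ in the Hilbert space $H^{d_Y}$. Write $\ell_t(F)=\|F(z_t)-y_t\|_2$.

(a) We use online gradient descent (Zinkevich, 2003). Start from $F_1=0$. Let $u_t$ be the unit vector in the direction of $F_t(z_t)-y_t$, or zero if this difference vanishes. Let $F_{t+1}$ be the projection of $F_t-\eta u_tK(\cdot,z_t)$ onto the ball of radius $B$.

The element $u_tK(\cdot,z_t)$ is a subgradient of $\ell_t$ at $F_t$, and its norm is at most $\kappa$. Thus every $F$ in the ball satisfies

$$
\|F_{t+1}-F\|^2\le\|F_t-F\|^2-2\eta\big(\ell_t(F_t)-\ell_t(F)\big)+\eta^2\kappa^2 .
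$$

Summing with $\eta=B/(\kappa\sqrt n)$ gives regret at most $\kappa B\sqrt n$. Each $F_t$ is a combination of fewer than $t$ kernel sections. Its norm can be updated from $F_t(z_t)$ and $K(z_t,z_t)$, and projection is a rescaling. This gives the stated running time.

(b) Let $F$ minimize the risk over the Hilbert ball; a minimizer exists by weak compactness and convexity. The differences $\ell_t(F_t)-\ell_t(F)$ lie in $[-2\kappa B,2\kappa B]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, the average of their conditional means exceeds their average by at most $2\kappa B\sqrt{2\ln(1/\delta)/n}$. Part (a) and convexity of the risk prove the claim.

(c) Start with the residual $f=F$. While some $w$ in the unit ball has $|f(w)|>\epsilon$, subtract $f(w)K(\cdot,w)/K(w,w)$ from $f$. This lowers $\|f\|_H^2$ by $|f(w)|^2/K(w,w)>\epsilon^2/\kappa^2$. The process stops after at most $\kappa^2P^2/\epsilon^2$ steps, and each step contributes one neuron. ∎

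### D Generalization of Sequential Data

The proof combines the PAC-Bayesian inequality for martingales (Seldin et al., 2012) with chaining (Audibert and Bousquet, 2007). It does not use sequential covering numbers.

**Proof of Theorem 3.** Truncate the Taylor series at degree $n$. Each output coordinate changes by at most $P(\sum_{k>n}k^{-2})^{1/2}\le P/\sqrt n$. The quantity to be bounded therefore changes by at most $2P\sqrt{d_Y/n}$.

The truncated map has the form $\Theta\phi(z)$, where $\Theta$ is a finite matrix and

$$
\phi(z)=(z^{\otimes k}/k)_{1\le k\le n},\qquad\|\phi(z)\|_2\le\kappa,\qquad\|\Theta\|_2\le B=\sqrt{d_Y}P .
$$

We regard $l_t$ as a function of $\Theta$.

Let $G$ be a matrix of the same shape with independent standard Gaussian real and imaginary parts. Define $S_s\psi(\Theta)=\mathbb E_G\psi(\Theta+sG)$. With $a=\kappa\sqrt{2d_Y}$, we have

$$
|l_t-S_sl_t|\le as,\qquad S_sS_{s'}=S_{\sqrt{s^2+s'^2}} .
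$$

For adapted functions $\psi_t$ with $|\psi_t|\le b$, put $\Delta\psi=\frac1n\sum_t(\mathbb E_{t-1}\psi_t-\psi_t)$. For each fixed $\Theta$, Hoeffding's lemma gives

$$
\mathbb Ee^{\lambda\Delta\psi(\Theta)}\le e^{\lambda^2b^2/(2n)} .
$$

Integrate this over the law of $sG$, and apply Markov's inequality. The law of $\Theta+sG$ has relative entropy at most $B^2/(2s^2)$ with respect to that law. By the Donsker–Varadhan inequality, with probability at least $1-\delta'$, all $\Theta$ with $\|\Theta\|_2\le B$ satisfy

$$
\lambda\,\Delta(S_s\psi)(\Theta)\le\frac{B^2}{2s^2}+\ln\frac1{\delta'}+\frac{\lambda^2b^2}{2n}.
$$

The optimal $\lambda$ is deterministic, and it gives

$$
\Delta(S_s\psi)(\Theta)\le\frac b{\sqrt n}\Big(\frac Bs+\sqrt{2\ln(1/\delta')}\Big). \tag{2}
$$

Set $s_k=2^{-k}M/a$ and $N=\lceil\log_2\sqrt n\rceil$. By telescoping,

$$
l_t=S_{s_0}l_t+\sum_{k=1}^NS_{s_k}\big(l_t-S_{\sqrt3s_k}l_t\big)+\big(l_t-S_{s_N}l_t\big).
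$$

For $k=0,\dots,N$, apply (2) to the term with outer operator $S_{s_k}$, using $b=\sqrt3as_k$ and $\delta'=2^{-k-1}\delta$. This is valid for $k=0$ because $|l_t|\le M=as_0$. The last term contributes at most $2as_N\le2M/\sqrt n$. Hence, with probability at least $1-\delta$,

$$
\sup_{\|\Theta\|_2\le B}\Delta l(\Theta)\le\frac{\sqrt3}{\sqrt n}\Big((N+1)aB+M\sum_{k\ge0}2^{-k}\sqrt{2\ln(2^{k+1}/\delta)}\Big)+\frac{2M}{\sqrt n}.
$$

Since $aB=\sqrt2\,\kappa d_YP$, the theorem follows. ∎

### E Proof of Theorem 4

Put $r=1/\Gamma$ and $s=2J_0r$. By Definition 2,

$$
s\le\frac1{4\beta LJ_1}\le\frac14 .
$$

Write $h_i=D_ig_i+e_i$. Unrolling the recursion gives

$$
g_j=T_{j,0}z+\sum_{i=1}^{j-1}T_{j,i}e_i . \tag{3}
$$

We prove by induction that $[g_j]_r\le s$. Suppose this holds for all $i<j$.

Each coordinate of $e_i$ has the form $\psi(g)g$, where $g$ is the corresponding coordinate of $g_i$ and $\psi(t)=\sigma(t)/t-\sigma'(0)$. The Schwarz lemma gives $|\sigma(t)/t|\le\beta$ on the unit disc. Applying it again gives $|\psi(t)|\le2\beta|t|$. Lemma 2 on the disc of radius $s$ now yields $[e_i]_r\le2\beta s^2$.

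By (3) and Lemma 1,

$$
[g_j]_r\le J_0r+2\beta LJ_1s^2\le\frac s2+\frac s2=s .
$$

This completes the induction. One more application of Lemma 2 gives $[F]_r\le\beta s\le1$.

Let $f=\langle F,u\rangle$ with $\|u\|_2=1$. By Lemma 1(c), $\sum_k\Gamma^{-2k}\|f_k\|_2^2\le1$. Therefore

$$
\sum_{k\le m}k^2\|f_k\|_2^2\le m^2\Gamma^{2m},
$$

so the Taylor polynomial of $F$ of degree $m$ lies in $\mathcal H(m\Gamma^m)$.

For $\|z\|_2\le1$, the function $t\mapsto f(2tz)$ is holomorphic and bounded by $1$ on the unit disc. Parseval's identity gives $\sum_k4^k|f_k(z)|^2\le1$. Hence

$$
\Big|\sum_{k>m}f_k(z)\Big|\le\Big(\sum_{k>m}4^{-k}\Big)^{1/2}=\frac{2^{-m}}{\sqrt3}.
$$

Taking the supremum over $u$ finishes the proof. ∎

### F Proofs of the Tightness Results

In this appendix, $\mathbf e_j$ denotes a standard basis vector.

**Proof of Theorem 5.** (a) The upper bound is (1). For the lower bound, take $z_t=\mathbf e_t$. For any signs $\varepsilon_t$, the linear function with coefficients $P\varepsilon_t/\sqrt n$ belongs to $\mathcal F(P)$ and attains the value $P/\sqrt n$.

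(b) The single neuron $z\mapsto\langle z,\mathbf e_1\rangle^k/k$ belongs to $\mathcal F(1)$. Its squared norm for the given kernel is $1/(k^2c_k)$.

(c) Suppose $N$ points are shattered. Theorem 4 with $m=k$, together with (1), gives

$$
\Big(1-\frac1{\sqrt3}\Big)2^{-k}\le\frac{\kappa k\Gamma^k}{\sqrt N}.
$$

This implies the upper bound.

For the lower bound, let $Q=\Gamma/16$ and $N=\lfloor(2Q)^{2k}\rfloor$. Use $A_1=QI_N$ with activation $t^k$, followed by $A_2=(2Q)^{-k}(y_1,\dots,y_N)$ with the identity activation. Then $\beta=1$, $L=2$, $J_0=Q$ and $J_1=1$. The output is

$$
F(z)=2^{-k}\sum_jy_j\langle z,\mathbf e_j\rangle^k .
$$

It is bounded by $1$ on the ball of radius $2$, because $k\ge2$. Thus $F\in\mathcal G(\Gamma)$, and $F(\mathbf e_j)=2^{-k}y_j$. ∎

**Proof of Proposition 1.** Take a complete $b$-ary tree of depth $k$, with a sign $y_v$ at each leaf. Denote the children of a node $v$ by $v1,\dots,vb$. Use one input coordinate $z_v$ for every non-root node, and put $q_v=z_v^2$. Define

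$$
f_v=\sum_jy_{vj}q_{vj}\quad\text{at depth }k-1,\qquad f_v=\sum_jq_{vj}f_{vj}\quad\text{at smaller depths}.
$$

The output is $f_{\mathrm{root}}$. For a leaf $v$, consider the unit input that equals $k^{-1/2}$ along the path to $v$ and vanishes elsewhere. It has output $y_vk^{-k}$, so $b^k$ points are shattered.

On the unit ball, $\sum_v|q_v|\le1$. By induction from the leaves, the sum of $|f_v|$ over any one depth is also at most $1$.

It remains to realize this function. Let $\Phi$ be the $b\times b$ Fourier matrix, so that its entries have modulus one and $\Phi^*\Phi=bI$.

The first layer squares the input and contributes a factor $2$. The second layer is linear. It computes $f_v$ at depth $k-1$, and $c_v=\Phi(q_{vj})_j$ at all smaller depths. Its matrix is block diagonal with norm $\sqrt b$.

Each of the remaining $k-1$ depths takes two layers, while the unused vectors $c_v$ are copied. With $t_v=b^{-1/2}\,\overline\Phi\,(f_{vj})_j$, we have

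$$
f_v=\frac1{\sqrt b}\sum_ic_{v,i}t_{v,i}
=\frac1{\sqrt b}\sum_i\Big[\Big(\frac{c_{v,i}+t_{v,i}}2\Big)^2-\Big(\frac{c_{v,i}-t_{v,i}}2\Big)^2\Big].
$$

Both $|c_{v,i}|$ and $|t_{v,i}|$ are at most $1$, so all squaring neurons receive inputs in the closed unit disc. The first of the two layers has matrix norm at most $1$ and Lipschitz constant $2$. The second is linear with norm $\sqrt2$.

The total product is at most $2\sqrt b\,(2\sqrt2)^{k-1}\le3^k\sqrt b$. ∎

**Proof of Theorem 6.** We use real weights and real sample points, on which the split tanh is the real tanh. The network routes a signed signal from any of $2^k$ coordinates to one fixed coordinate with little loss. The routing device, small rotations alternating with blocking, is borrowed from interaction-free measurement (Kwiat et al., 1995).

*Ideal routing.* Index the coordinates of $\mathbb R^{2^k}$ by binary strings of length $k$. There are $k$ stages of $4k$ steps each. Put

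$$
N=4k^2,\qquad\gamma=\frac1{2k},\qquad\theta=\frac\pi{8k}.
$$

Consider a step $j$ in stage $s$. The orthogonal matrix $U_j$ acts on every plane spanned by two basis vectors whose strings differ only in bit $s$. It rotates that plane by $\theta$, turning the vector with bit $1$ toward the vector with bit $0$. For a string $x$, define the blocking vector

$$
c_j(x)=\begin{cases}\mathbf e_{0^{s-1}1x_{s+1}\cdots x_k},&x_s=0,\\0,&x_s=1.\end{cases}
$$

Given signs $y_x$, set

$$
v_0=\gamma y_x\mathbf e_x,\qquad v_j=(I-\operatorname{diag}c_j)\,U_jv_{j-1}.
$$

At the start of stage $s$, the signal is a multiple of $\mathbf e_{0^{s-1}x_s\cdots x_k}$. If $x_s=1$, the stage rotates it by $\pi/2$, which changes bit $s$ to $0$ without loss. If $x_s=0$, each step leaves it in place and multiplies it by $\cos\theta$. Hence $v_N=\alpha\gamma y_x\mathbf e_{0^k}$, where

$$
\alpha\ge\cos^N\theta\ge1-\frac{N\theta^2}2=1-\frac{\pi^2}{32}>\frac23 .
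$$

*Blocking by saturation.* Let $w_0=v_0$ and

$$
w_j=\tanh(U_jw_{j-1}+Nc_j)-\tanh(N)\,c_j .
$$

Each update is $1$-Lipschitz in $w_{j-1}$. We compare it with the ideal update at the point $v_{j-1}$. Let $t$ be a coordinate of $U_jv_{j-1}$, so that $|t|\le\gamma$.

If this coordinate is not blocked, the error is $|\tanh t-t|\le|t|^3/3\le\gamma^2|t|/3$. If it is blocked, the error is

$$
|\tanh(N+t)-\tanh N|\le4e^{2-2N}|t|\le\frac{|t|}{3N}=\frac{\gamma^2|t|}3,
$$

where we used $N\ge4$.

Each step therefore adds Euclidean error at most $\gamma^3/3$, and $\|w_N-v_N\|_2\le N\gamma^3/3=\gamma/3$. It follows that $y_x(w_N)_{0^k}>\gamma/3$.

*The network.* We first allow identity neurons. The sample points are

$$
z(x)=\frac{(\mathbf e_x,c_1(x),\dots,c_N(x))}{\sqrt{N+1}} .
$$

They lie in the unit ball and do not depend on the signs.

The first layer is linear and diagonal, with norm $N^2\sqrt{N+1}$. It outputs $(v_0,N^2c_1,\dots,N^2c_N)$.

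For $1\le j\le N$, layer $j+1$ copies the blocks $N^2c_i$ and computes

$$
p_j=\tanh\big(U_j(p_{j-1}-\tanh(N)\,c_{j-1})+Nc_j\big),\qquad p_0=v_0,\quad c_0=0 .
$$

Thus $p_j=w_j+\tanh(N)c_j$. The matrix of this layer differs from the orthogonal matrix $U_j\oplus I$ by a matrix of norm at most $(N+1)/N^2\le2/N$. These $N$ layers together contribute a factor of at most $e^2$.

Coordinate $0^k$ is never blocked, so $(p_N)_{0^k}=(w_N)_{0^k}$. The last two layers compute

$$
F=\tanh\Big(\tfrac12\tanh\big(3(p_N)_{0^k}/\gamma\big)\Big).
$$

Hence $y_xF(z(x))>\tanh(\frac12\tanh1)>1/3$. On arbitrary complex inputs, the split activations give $|F|\le\sqrt2\tanh(1/2)<1$. The depth is $N+3$, and

$$
\prod_i\max\{1,\|A_i\|_\sigma\}\le6ke^2N^2\sqrt{N+1}=O(L^3).
$$

Finally, replace every identity neuron with net input $t$ by $m$ tanh neurons with net input $t/\sqrt m$, and read them with weights $1/\sqrt m$. This composes the weight matrices with isometries and their adjoints, so the spectral norms are unchanged. We have $\sqrt m\tanh(t/\sqrt m)\to t$ as $m\to\infty$. There are finitely many sample points and sign patterns, so for large $m$ every margin exceeds $1/4$. ∎
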